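# Local Limits Determine Gaussian Fluctuations in Sparse Networks with I.I.D. Latent Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies statistics of a single sparse network in which each link is a function of two agents' characteristics and a pair-specific shock. The space of characteristics and the link function are unrestricted and may change with the sample size. Suppose that characteristics and shocks are independent and that two-step neighborhoods have tight size. A central limit theorem then holds for every statistic whose response to deleting an agent can be approximated in mean square by bounded functions of that agent's neighborhood. The main result concerns i.i.d. characteristics and shocks. If the network has a local weak limit and the approximating functions are continuous and do not depend on the sample size, the limiting variance is determined by the local limit and the limiting response. It is positive exactly when that response is not constant. The reason is that the local limit at one sample size determines the local limit at all proportional sample sizes, including larger ones. For local statistics this gives consistent standard errors that use neither a metric nor the latent characteristics. They converge at the parametric rate if conditional expected degrees are bounded and the statistic grows at most exponentially with neighborhood size.

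## 1 Introduction

An empirical study of a network usually has one network to work with. Its average degree, clustering coefficient or average peer characteristic is a sum of dependent terms. Which terms are dependent is decided by characteristics of the agents, many of them unobserved. Kuersteiner (2019) describes this dependence by a random metric derived from the characteristics and develops limit theory under a mixingale condition in that metric. Standard errors in that approach are built from blocks of nearby agents, so the metric must be known, and its estimation is left open. With bounded average degree this is a serious obstacle. A few links say little about an agent's location, and two close agents may lie in different components of the network.

Central limit theorems for network formation have mostly been proved one geometry at a time. Penrose and Yukich (2001) treat functionals of Euclidean point processes whose add-one cost stabilizes. Can and Trinh (2022) do so for random connection models. Leung and Moon (2026) allow strategic interaction, with Euclidean positions and exponential stabilization. Cao (2021) and Sturm and Wemheuer (2024) treat sparse Erdős–Rényi and inhomogeneous graphs through their local tree structure. Li and Lunde (2026) study spatial autoregressions on sparse graphons. Kojevnikov, Marmer and Song (2021) condition on the network and measure dependence by path distance. Jiang, Wang, Wu and Xu (2025) dispense with a metric, but leave variance estimation open.

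On the side of inference, Bhattacharyya and Bickel (2015) estimate the variance of subgraph counts in graphon models. Lin, Lunde and Sarkar (2020) show that the network jackknife is conservative in expectation, and consistent for a class of counts when the expected degree diverges. Leung (2022) obtains tests that are robust to unknown dependence at the cost of a slower rate. The cluster-robust procedures in Leung (2023) need clusters of low conductance.

This paper shows that the metric is not needed when links are dyadic and characteristics are i.i.d. The local weak limit of Benjamini and Schramm (2001) is the limiting law of the neighborhood of a random agent. It is the usual tool for laws of large numbers. In general it says nothing about variances: random graphs with a fixed and with a binomial number of links can have the same local limit. Theorem 4 shows that, in the whole class of dyadic models with i.i.d. characteristics, the local limit also determines the Gaussian limit of stabilizing statistics. The class includes geometric graphs in any dimension, hyperbolic graphs, block models and models with degree heterogeneity. Since one network reveals its local limit, it reveals the sampling variance as well. Theorems 5 and 6 turn this into standard errors for local statistics.

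The proof has two parts. The first is a central limit theorem with no geometric assumption, no moment condition on degrees and no rate of stabilization (Theorem 3). It needs independent characteristics but not identical distributions. The second is an extrapolation result (Theorem 2). A variance compares two independent samples, and therefore involves twice as many agents as are observed. Theorem 2 shows that the local limit with $n$ agents determines the local limit with $2n$ agents, or any other multiple of $n$.

Several tools are borrowed. Add-one costs, stabilization and the link between a nondegenerate cost and a positive variance come from Penrose and Yukich (2001). The covariance identity behind Theorem 3 is from Chatterjee (2008). Under stronger moment conditions, his bounds and those of Last, Peccati and Schulte (2016) can be applied to local statistics directly. The series in Lemma 1 is the lattice animal expansion of percolation theory (Grimmett, 1999). Extrapolation to a larger sample goes back to Good and Toulmin (1956), and Klusowski and Wu (2018) study the recovery of motif counts from sampled graphs. The estimator in Theorem 6 is a version of the iterated jackknife of Bousquet and Houdré (2019). To my knowledge, Theorems 2 and 4 have no earlier counterpart for unrestricted link functions.

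## 2 Sparse Networks and Stabilizing Statistics

For each $n$, the agents $i\in[n]=\{1,\dots,n\}$ have characteristics $\chi_i$ in a measurable space, and each pair has a shock $\epsilon_{ij}=\epsilon_{ji}$. All these variables are mutually independent. Their laws may depend on $n$ and on the indices. The graph $G_n$ has links
$$d_{ij}=d_{ji}=F_{n,ij}(\chi_i,\chi_j,\epsilon_{ij})\in\{0,1\},\qquad i<j. \tag{1}$$
Write $G_n[A]$ for the subgraph induced by $A$, $\deg_i$ for the degree of $i$, and $B_R(i)$ for the set of agents within path distance $R$ of $i$. The *primitives* of $A$ are $(\chi_i,\epsilon_{ij})_{i,j\in A}$. A random variable is *$R$-local at $i$* if it is a measurable function of $B_R(i)$ and the primitives of that set.

A statistic assigns to each $A$ a measurable function $S_n(A)$ of the primitives of $A$, square integrable when $|A|\ge n-1$. Put
$$S_n=S_n([n]),\qquad \sigma_n^2=n^{-1}\operatorname{Var}(S_n),\qquad D_i=S_n([n])-S_n([n]\setminus\{i\}).$$
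The variable $D_i$ is the *add-one cost* of agent $i$. An array $Y_i$ is *uniformly integrable on average* if $\lim_{T\to\infty}\limsup_n n^{-1}\sum_iE[|Y_i|1\{|Y_i|>T\}]=0$.

**Assumption A.** $\lim_{L\to\infty}\limsup_n n^{-1}\sum_iP(|B_2(i)|>L)=0$.

**Assumption B.** For every $\delta>0$ there are constants $R,M$ and variables $f_i$, $R$-local at $i$ with $|f_i|\le M$, such that $\limsup_n n^{-1}\sum_iE(D_i-f_i)^2\le\delta$.

Assumption A is the only sparsity condition. It holds if the degrees are uniformly integrable on average, because at most $\sum_j(1+\deg_j)1\{\deg_j>L\}$ agents are within one step of an agent with degree above $L$. Assumption B implies that $D_i^2$ is uniformly integrable on average, since $|D_i|>2M$ forces $|D_i|\le2|D_i-f_i|$.

Under these two assumptions the statistic may depend on all primitives. A directed network is therefore covered by letting $G_n$ record the pairs linked in either direction. If the characteristics are dependent but independent of the shocks, Theorems 1 and 3 can be applied conditionally on them.

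For the main result, agents carry observed marks $z_i=Z_n(\chi_i)$ in a Polish space. Let $\mathcal G$ be the Polish space of connected, locally finite, rooted marked graphs with the local topology (Aldous and Lyons, 2007). A function on $\mathcal G$ is *local* if, for some $R$, it depends only on the marked graph induced by the $R$-ball of the root. Two standard facts are used.

- Weak convergence on $\mathcal G$ is equivalent to convergence of the means of bounded continuous local functions, and countably many such functions suffice.
- A family of laws is tight if and only if, for every $R$, the largest degree in the $R$-ball is tight and all marks in that ball lie in a compact set with uniformly high probability.

The component of $i$, rooted at $i$, is written $(G_n,i)$.

**Assumption C.** (i) For each $n$, the $\chi_i$ are i.i.d., the $\epsilon_{ij}$ are i.i.d., and $F_{n,ij}=F_n$ is symmetric in the two characteristics. The statistic $S_n(A)$ is a function of the marked graph $G_n[A]$ that is invariant under relabeling. (ii) The law of $(G_n,1)$ converges weakly to a law $\mu$ on $\mathcal G$.

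**Assumption D.** There are bounded continuous local functions $f_1,f_2,\dots$ on $\mathcal G$, not depending on $n$, such that $\lim_{k\to\infty}\limsup_nE(D_1-f_k(G_n,1))^2=0$.

Assumption C implies A, and C and D together imply B. They also make $f_k$ a Cauchy sequence in $L_2(\mu)$. Its limit is denoted by $\Delta$ and called the *limiting add-one cost*.

**Example 1.** A *local statistic* has the form $S_n(A)=\sum_{i\in A}v(G_n[A],i)$, where $v$ depends on the marked $r$-ball. Its add-one cost depends on the $2r$-ball. By truncation, Assumption B holds whenever $D_i^2$ is uniformly integrable on average. If in addition $v$ is continuous and Assumption C holds, so does Assumption D. For the degree, the local clustering coefficient and the peer average of a bounded mark, $|D_i|\le K(1+\deg_i)$ for a constant $K$. Uniform integrability of squared degrees is then enough.

## 3 Laws of Large Numbers

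**Theorem 1.** *Let Assumption A hold. Fix $R$, and let the variables $f_i$ be $R$-local at $i$ and uniformly integrable on average. Then $E|n^{-1}\sum_i(f_i-Ef_i)|\to0$.*

Under Assumption C, it follows that the empirical law $\hat\mu_n$ of the rooted graphs $(G_n,i)$, $i\in[n]$, converges to $\mu$ in probability. The next question is what $\mu$ says about other sample sizes.

For a law $\nu$ on $\mathcal G$ and $0<p\le1$, define $T_p\nu$ as follows. Draw a graph from $\nu$, keep the root, keep every other node independently with probability $p$, and take the component of the root. Clearly $T_pT_q=T_{pq}$. Thinning loses much of any one graph, and for small $p$ it may leave only finite components. It loses nothing about the law.

**Lemma 1.** *For $0<p\le1$, the map $T_p$ is continuous and injective on the set of all laws on $\mathcal G$. If $T_p\nu_n$ converges weakly, then so does $\nu_n$.*

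Under Assumption C(i), the $n$th model can be run with any number $m$ of agents, holding $F_n$, $Z_n$ and the laws of the primitives fixed. Denote the resulting graph by $G_n(m)$.

**Theorem 2.** *Let Assumption C hold, let $c>0$ and let $m_n/n\to c$. Then the law of $(G_n(m_n),1)$ converges to a law $\mu_c$ that depends only on $\mu$ and $c$. For $c\le1$, $\mu_c=T_c\mu$. For $c>1$, $\mu_c$ is the unique solution of $T_{1/c}\mu_c=\mu$.*

The law $\mu$ need not have any moments, so it may not be determined by expected subgraph counts. The proof uses analytic continuation in the thinning probability instead.

## 4 Central Limit Theory

**Theorem 3.** *Under Assumptions A and B, $\limsup_n\sigma_n^2<\infty$ and, for every real $t$,*
$$E\exp\big(\mathrm it\,n^{-1/2}(S_n-ES_n)\big)-\exp(-\sigma_n^2t^2/2)\to0 .$$
*In particular, $(S_n-ES_n)/(\sqrt n\,\sigma_n)\to_dN(0,1)$ if $\liminf_n\sigma_n^2>0$.*

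To describe the variance, let $\nu$ be a law on $\mathcal G$ and $\rho\in[0,1]$. Draw a graph from $\nu$ and assign each node other than the root, independently, to

- both of two samples, with probability $\rho/2$;
- the first sample only, or the second only, with probability $(1-\rho)/2$ each;
- neither sample, with probability $\rho/2$.

The root belongs to both samples. Let $G'_\rho$ and $G''_\rho$ be its components in the two samples. Each has law $T_{1/2}\nu$. If $\Delta$ is square integrable under that law, put
$$\sigma^2(\nu)=\int_0^1\operatorname{Cov}\big(\Delta(G'_\rho),\Delta(G''_\rho)\big)\,d\rho . \tag{2}$$

**Theorem 4.** *Let Assumptions C and D hold, and let $\mu_2$ be the unique solution of $T_{1/2}\mu_2=\mu$. Then $\sigma_n^2\to\sigma^2:=\sigma^2(\mu_2)$ and*
$$n^{-1/2}(S_n-ES_n)\to_dN(0,\sigma^2).$$
*Thus $\sigma^2$ depends only on $\mu$ and $\Delta$. Moreover $\sigma^2\le\operatorname{Var}_\mu(\Delta)$, and $\sigma^2>0$ if and only if $\Delta$ is not $\mu$-almost surely constant.*

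Assumption D is preserved by linear combinations, so the convergence is joint for finitely many statistics. Two models with the same local limit thus give the same centered Gaussian limits, whatever their geometry. For instance, place agents uniformly on a circle of length $n$, and link those within distance $L_n$ with probability $\lambda/(2L_n)$, where $L_n\to\infty$ slowly. This one-dimensional network has the Poisson tree as its local limit. Every local statistic that satisfies Assumption D in both models has the same limiting variance here as in the Erdős–Rényi graph with mean degree $\lambda$.

**Example 2.** For the sum of degrees, $\Delta=2\deg$. Counting pairs of neighbors of the root gives
$$E[\deg(G'_\rho)\deg(G''_\rho)]=E_\mu[\deg(\deg-1)]+\rho E_\mu\deg .$$
Hence $\sigma^2=4\operatorname{Var}_\mu(\deg)-2E_\mu\deg$ in every model that satisfies Assumption C and has uniformly integrable squared degrees.

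Theorem 4 suggests estimating $\mu_2$ and inserting the estimate into (2). Let $\mathcal N$ be the countable set of laws that have finite support on finite graphs, rational weights, and marks in a fixed countable dense set. Enumerate $\mathcal N$, and let $d$ be the Prokhorov metric. Define $\hat\nu_n$ as the first element of $\mathcal N$ that comes within $1/n$ of the infimum of
$$q_n(\nu)=d(T_{1/2}\nu,\hat\mu_n)+\big|E_{T_{1/2}\nu}\Delta^2-E_{\hat\mu_n}\Delta^2\big| .$$
This uses only the observed marked graph and involves no bandwidth.

**Theorem 5.** *Let Assumption C hold. Suppose that $D_1=\Delta(G_n,1)$ for a known continuous local function $\Delta$ not depending on $n$, and that $D_1^2$ is uniformly integrable. Then $\hat\nu_n\to\mu_2$ and $\sigma^2(\hat\nu_n)\to\sigma^2$ in probability. If $\Delta$ is not $\mu$-almost surely constant, then*
$$\frac{S_n-ES_n}{\sqrt{n\,\sigma^2(\hat\nu_n)}}\to_dN(0,1).$$

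Theorem 5 gives no rate. An explicit estimator with the parametric rate is available when conditional expected degrees are bounded. This is an analogue, conditional on an agent's own characteristics, of the summability of link probabilities that motivates Kuersteiner (2019). For nonempty $U\subseteq[n]$ define
$$D_U=\sum_{V\subseteq U}(-1)^{|V|}S_n([n]\setminus V),\qquad
\hat V_n=\frac1n\sum_{U\ne\emptyset}(-1)^{|U|+1}D_U^2-\Big(\frac1n\sum_iD_i\Big)^2 .$$

**Theorem 6.** *Let Assumption C(i) hold, with $P(d_{12}=1\mid\chi_1)\le\Lambda/n$ almost surely. Let $S_n$ be a local statistic of radius $r$ with $|v|\le a^{|B_r|}$ for some $a\ge1$. Then Assumptions A and B hold, and*
$$E|\hat V_n-\sigma_n^2|\le Kn^{-1/2},$$
*where $K$ depends only on $\Lambda,r,a$. Consequently $(S_n-ES_n)/(n\hat V_n)^{1/2}\to_dN(0,1)$ if $\liminf_n\sigma_n^2>0$.*

Only sets $U$ whose members are within distance $2r$ of each other contribute to $\hat V_n$. The terms with $|U|=1$, together with the subtracted square, form the ordinary jackknife. The remaining terms remove its bias. For the sum of degrees only single agents and linked pairs contribute, and $\hat V_n$ is the sample version of the formula in Example 2.

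## 5 Network Models

This section checks the assumptions for three statistics that are not local, and then shows which assumptions cannot be dropped.

The first statistic is the total outcome in the peer effects model $y=\lambda My+z$. Here $M$ is the row-normalized adjacency matrix, with zero rows for isolated agents. The term $z_i$ may be any bounded function of $\chi_i$, so the network may be endogenous.

**Proposition 1.** *Let $|z_i|\le1$ and $|\lambda|<1$, and let $\deg_i^2$ be uniformly integrable on average. Let $S_n(A)$ be the sum of the entries of $(I-\lambda M)^{-1}z$ computed on $G_n[A]$. Then Assumptions A and B hold. If Assumption C holds, so does Assumption D.*

The second statistic is the size of the largest component. Let $N_n$ be the number of agents in the component of agent 1 that are not in the largest component of $G_n[\{2,\dots,n\}]$, with ties broken arbitrarily.

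**Proposition 2.** *Let Assumption C hold and let $S_n(A)$ be the size of the largest component of $G_n[A]$. Suppose that $S_n\to\infty$ in probability and that $N_n^2$ is uniformly integrable. Then Assumption D holds. The limiting cost is zero on finite graphs. On infinite graphs it is one plus the total size of the finite components created by deleting the root.*

The third application is modeled on Leung and Moon (2026). Now $G_n$ is the graph of links that could form. Some of them are *contested*, meaning that whether they form depends on other links. Contested links have indicators $d^\circ_{ij}\le d_{ij}$, again of the form (1). Let $C_r(i;A)$ be the set of agents reached from $i$ in $G_n[A]$ by a path with at most $r$ uncontested links. The next result applies when equilibrium is resolved separately on each cluster of contested links, so that an agent's statistic is determined within such a set.

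**Proposition 3.** *Let $S_n(A)=\sum_{i\in A}v_i(A)$, where $|v_i(A)|\le1$ and $v_i(A)$ is a function of $C_r(i;A)$ and its primitives. Suppose that, almost surely and for all $i\neq j$,*
$$P(d_{ij}=1\mid\chi_i)\le\Lambda/n,\qquad P(d^\circ_{ij}=1\mid\chi_i)\le\kappa/n,$$
*with $\kappa<1$. Then Assumptions A and B hold.*

Theorem 3 then gives a central limit theorem with no homophily or Euclidean structure. Theorem 4 does not extend to the observed equilibrium network in general, as part (iii) below indicates.

**Proposition 4.** *(i) In Theorem 3, Assumption A cannot be replaced by bounded average degree.*

*(ii) Without identical distributions and a common link function, two models of the form (1) can have the same local limit at a uniformly chosen root but different limiting variances for the number of links.*

*(iii) The same can happen with i.i.d. characteristics if a link may depend on the characteristics of third agents.*

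## 6 Conclusion

In dyadic network models with independent primitives, tight neighborhoods and a stabilizing add-one cost suffice for a Gaussian approximation. With i.i.d. primitives, the limiting variance is determined by the local limit. For local statistics it can be estimated from one network without locating the agents.

Several questions remain. The best rate of variance estimation under heavy-tailed degrees is unknown. The estimator in Theorem 5 is not computationally explicit. The one in Theorem 6 can be negative, and its cost can grow exponentially with neighborhood size. The confidence intervals concern the finite-sample mean $ES_n/n$. For dependent characteristics and for strategic formation, further restrictions will be needed to identify the variance.

## A Appendix

### A.1 Probability Space

Put $X_i=(\chi_i,(\epsilon_{ij})_{j<i})$. The variables $X_1,\dots,X_n$ are independent. Changing $X_i$ affects only links at $i$, and does not affect the primitives of a set that excludes $i$.

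Let $X'$ be an independent copy of $X=(X_1,\dots,X_n)$. For $W\subseteq[n]$, let $X^W$ use $X_i'$ for $i\in W$ and $X_i$ otherwise. Let $G^W$ be the graph generated by $X^W$, and let $\bar G$ be the union of all the $G^W$. The graph $\bar G$ is itself of the form (1), with characteristics $(\chi_i,\chi_i')$ and shocks $(\epsilon_{ij},\epsilon'_{ij})$.

### A.2 Proofs for Section 3

**Proof of Theorem 1.** For $H\subseteq[n]$, let $N(H)$ be the set of agents adjacent to $H$. If $|B_2(i)|\le L$, every neighbor of $i$ has degree at most $L$. Therefore, in any graph,
$$|N(H)|\le L|H|+\#\{i:|B_2(i)|>L\}. \tag{A.1}$$
Let $H_R(L)$ be the set of agents whose $R$-ball contains an agent of degree above $L$. Then $H_{R+1}(L)=H_R(L)\cup N(H_R(L))$. Assumption A, (A.1) and induction give
$$\lim_{L\to\infty}\limsup_nn^{-1}E|H_R(L)|=0\quad\text{for every }R. \tag{A.2}$$
By truncation and (A.2), it suffices to assume $|f_i|\le M$, fix $L$, and show that $E|\Phi-E\Phi|=o(n)$ for
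$$\Phi=\sum_if_i1\{i\notin H_R(L)\}.$$

Let $\xi_j=\Phi(X)-\Phi(X^{\{j\}})$. Let $w_j$ and $w'_j$ be the numbers of neighbors of $j$ that have degree at most $L+1$, under $X$ and under $X^{\{j\}}$ respectively.

Consider an agent $i\notin H_R(L)$ under $X$. Suppose that its $R$-ball under $X$ contains neither $j$ nor any $X^{\{j\}}$-neighbor of $j$. Replacing $X_j$ then preserves the ball and its primitives and raises no degree in it. So the $i$th term of $\Phi$ is unchanged.

Otherwise the ball contains an agent $k$ that is either $j$ or one of the agents counted by $w'_j$. Each such $k$ accounts for at most $(L+1)^R$ agents $i$, because $i$ is joined to $k$ by a path of length at most $R$ through agents of degree at most $L$. Exchanging the roles of $X$ and $X^{\{j\}}$ gives
$$|\xi_j|\le2M(L+1)^R(2+w_j+w_j').$$

An agent of degree at most $L+1$ is counted in at most $L+1$ of the $w_j$. Hence
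$$\sum_jw_j1\{w_j>T\}\le(L+1)|H_1(T)| .$$
Since $w'_j$ has the law of $w_j$, (A.2) shows that $\xi_j$ is uniformly integrable on average.

With $\mathcal F_j=\sigma(X_1,\dots,X_j)$ we have $\Phi-E\Phi=\sum_jE[\xi_j\mid\mathcal F_j]$. The variable $\xi_j1\{|\xi_j|\le T\}$ changes sign when $X_j$ and $X_j'$ are exchanged. So its conditional mean given $\mathcal F_j$ is a martingale difference bounded by $T$. Thus
$$E|\Phi-E\Phi|\le T\sqrt n+\sum_jE[|\xi_j|1\{|\xi_j|>T\}].$$
Divide by $n$, and let $n\to\infty$ and then $T\to\infty$. ∎

**Proof of Lemma 1.** The case $p=1$ is trivial, so let $p<1$.

*Continuity.* Averaging a bounded continuous local function over the thinning gives another bounded continuous local function.

*Injectivity.* Fix $R$ and $s$. Let $\mathcal E$ be a Borel set of rooted marked graphs that have exactly $s$ nodes, all within distance $R$ of the root. Given a rooted graph $G$, consider a node set $U$ that contains the root and has $G[U]\in\mathcal E$. Let $\partial U$ be the set of nodes outside $U$ that are adjacent to a node at $G[U]$-distance less than $R$ from the root.

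After thinning, the $R$-ball is $U$ if and only if all of $U$ is kept and all of $\partial U$ is deleted. Hence, for $0<q\le1$,
$$T_q\nu(B_R\in\mathcal E)=q^{s-1}\sum_{k\ge0}a_k(1-q)^k,\qquad a_k=E_\nu\#\{U:G[U]\in\mathcal E,\ |\partial U|=k\}.$$
The coefficients are nonnegative and the left side is at most one. So the power series $\sum_ka_kx^k$ has radius of convergence at least one.

The law $T_p\nu$ determines $T_q\nu=T_{q/p}T_p\nu$ for $0<q\le p$. It therefore determines the series on $[1-p,1)$, and by the identity theorem it determines $a_0=\nu(B_R\in\mathcal E)$. As $R$, $s$ and $\mathcal E$ are arbitrary, it determines $\nu$.

*Convergence.* Any given node of the $R$-ball remains in the $R$-ball after thinning with probability at least $p^R$, since it is enough to keep one shortest path to it. This path contains at most one of its neighbors. If the node has degree at least $L$ and $L$ is large, then, independently, at least $pL/2$ of its other neighbors are kept with probability at least $1/2$. It follows that
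$$\nu_n(\text{some degree in }B_R\text{ is}\ge L)\le2p^{-R}\,T_p\nu_n(\text{some degree in }B_R\text{ is}\ge pL/2).$$
Similarly, for any compact set of marks, the probability of a mark outside it in $B_R$ is at most $p^{-R}$ times the same probability under $T_p\nu_n$. So tightness of $T_p\nu_n$ implies tightness of $\nu_n$. By continuity and injectivity, all subsequential limits of $\nu_n$ coincide. ∎

**Proof of Theorem 2.** Let $\nu_n$ be the law of $(G_n(m_n),1)$ and $\pi_n$ the law of $(G_n,1)$. Fix $p<\min(1,1/c)$. By exchangeability, $T_p\nu_n$ and $T_{pc}\pi_n$ are the laws of $(G_n(J),1)$ and $(G_n(J'),1)$, where
$$J=1+\mathrm{Bin}(m_n-1,p),\qquad J'=1+\mathrm{Bin}(n-1,pc)$$
are independent of the primitives. Both $J/n$ and $J'/n$ converge in $L_1$ to $pc<1$.

When $J,J'\le n$, the two $R$-balls agree unless the $R$-ball of agent 1 in $G_n$ contains a label between $J$ and $J'$. By exchangeability, this has probability at most
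$$P(|B_R(1)|>L)+L\,E|J-J'|/(n-1)$$
for every $L$. The ball size is tight, so the probability tends to zero. Hence $T_p\nu_n\to T_{pc}\mu$.

Lemma 1 gives $\nu_n\to\mu_c$ for a law with $T_p\mu_c=T_{pc}\mu$. If $c\le1$, the right side is $T_pT_c\mu$, so $\mu_c=T_c\mu$. If $c>1$, the left side is $T_{pc}T_{1/c}\mu_c$, so $T_{1/c}\mu_c=\mu$. Uniqueness follows from injectivity. ∎

### A.3 Results and Proofs for Section 4

**Lemma A.1.** *If $G_n$ satisfies Assumption A, then so does $\bar G$.*

**Proof.** Let $W$ be a uniformly random subset of $[n]$, independent of $(X,X')$. Then $G^W$ has the law of $G_n$.

Let $H$ be the set of agents with $\bar G$-degree above $L'$. If $j\in H$, then for one of the two versions of $X_j$, more than $L'/2$ agents $k$ are linked to $j$ under some version of $X_k$. The set $W$ selects that version of $X_j$ with probability $1/2$. Given this, at least half of those links are present in $G^W$ with probability at least $1/2$. Therefore
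$$P(j\in H)\le4P(\deg_j\ge L'/4),$$
and $\limsup_nE|H|/n\to0$ as $L'\to\infty$.

Given $(X,X')$, each link of $\bar G$ is in $G^W$ with probability at least $1/4$. Applying (A.1) to $G^W$ yields
$$E|N_{\bar G}(H)|\le4E|N_{G^W}(H)|\le4L\,E|H|+4\sum_iP(|B_2(i)|>L).$$
An agent outside $H\cup N_{\bar G}(H)$ has at most $(L'+1)^2$ agents in its 2-ball in $\bar G$. Divide by $n$, and let $n$, $L'$ and $L$ tend to infinity in that order. ∎

**Proof of Theorem 3.** Regard $S_n$ and $D_j$ as functions of $X$, and put
$$a_j=S_n(X)-S_n(X^{\{j\}}),\qquad b_j=S_n(X^{[j-1]})-S_n(X^{[j]}).$$
Since $S_n([n]\setminus\{j\})$ does not depend on $X_j$, both formulas remain true with $D_j$ in place of $S_n$. In particular, $a_j^2$ and $b_j^2$ are uniformly integrable on average.

We have $\sum_jb_j=S_n(X)-S_n(X')$, and exchanging $X_j$ with $X_j'$ changes the sign of $b_j$. For square integrable $g(X)$ this gives
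$$E[g(X)(S_n-ES_n)]=\tfrac12\sum_jE\big[(g(X)-g(X^{\{j\}}))\,b_j\big]. \tag{A.3}$$
Let $\Gamma=(2n)^{-1}\sum_ja_jb_j$. Taking $g=S_n$ shows that $E\Gamma=\sigma_n^2$, so $\limsup_n\sigma_n^2<\infty$.

Next we show that $E|\Gamma-\sigma_n^2|\to0$. Fix $\delta\le1$ and take $f_j$ from Assumption B. Define $\tilde a_j$ and $\tilde b_j$ with $f_j$ in place of $D_j$. By the Cauchy–Schwarz inequality,
$$\limsup_nn^{-1}\sum_jE|a_jb_j-\tilde a_j\tilde b_j|\le K\sqrt\delta,$$
with $K$ independent of $\delta$. The $R$-ball of $j$ in any $G^W$ lies in its $R$-ball in $\bar G$, and can be computed from the doubled primitives of the latter. So $\tilde a_j\tilde b_j$ is bounded and $R$-local at $j$ in $\bar G$. Lemma A.1 and Theorem 1 show that the average of these products concentrates in $L_1$. Letting $\delta\to0$ proves the claim.

Let $Y=n^{-1/2}(S_n-ES_n)$ and take $g=e^{\mathrm itY}$ in (A.3). Since $|1-e^{-\mathrm ix}-\mathrm ix|\le|x|\min(2,|x|)$,
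$$\big|E[Ye^{\mathrm itY}]-\mathrm itE[\Gamma e^{\mathrm itY}]\big|\le\frac{|t|}{2n}\sum_jE\Big[|a_jb_j|\min\Big(2,\frac{|ta_j|}{\sqrt n}\Big)\Big].$$
Split the expectation according to whether $|a_j|\le T$. Uniform integrability shows that the right side tends to zero, uniformly for bounded $t$.

Thus $\psi_n(t)=Ee^{\mathrm itY}$ satisfies $\psi_n'(t)=-t\sigma_n^2\psi_n(t)+o(1)$ uniformly for bounded $t$. Integrating the derivative of $\psi_n(t)e^{\sigma_n^2t^2/2}$ completes the proof. ∎

**Proof of Theorem 4.** Run the $n$th model with $2n$ agents. For two sets of size $n$ with $k$ common agents, the mean of the product of their statistics depends only on $k$. Call it $c(k)$. Then $c(0)=(ES_n)^2$ and $c(n)=ES_n^2$.

For $0\le k<n$, choose $A,A'\subseteq[2n]\setminus\{1,2\}$ of size $n-1$ with $k$ common agents. Write $D_i(A)=S_n(A\cup\{i\})-S_n(A)$. Then
$$c(k+1)-c(k)=E\big[(S_n(A)+D_1(A))(D_1(A')-D_2(A'))\big].$$
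The term involving $S_n(A)$ vanishes, as is seen by exchanging agents 1 and 2. Therefore
$$\sigma_n^2=\frac1n\sum_{k=0}^{n-1}\Big(E[D_1(A)D_1(A')]-E[D_1(A)D_2(A')]\Big), \tag{A.4}$$
where $A$ and $A'$ depend on $k$.

Let $f$ be a bounded continuous local function. Write $f_i(A)$ for its value at the root $i$ in the graph induced by $A\cup\{i\}$. We evaluate (A.4) with $f_i$ in place of $D_i$. Let $k=\lfloor\rho n\rfloor$ with $\rho<1$.

For the first expectation, exchangeability allows $(A,A')$ to be drawn uniformly among the pairs of subsets of $[2n]\setminus\{1\}$ with the given sizes and overlap. The assignments of any bounded number of agents are then asymptotically independent, with the probabilities used in (2). By Theorem 2, the law of $(G_n(2n),1)$ converges to $\mu_2$. Hence
$$E[f_1(A)f_1(A')]\to E[f(G'_\rho)f(G''_\rho)].$$

For the second expectation, let $J=(A'\setminus A)\cup\{2\}$. Exchanging agent 2 with any agent of $J$ preserves both $A\cup\{1\}$ and $A'\cup\{2\}$. So $f_2(A')$ may be replaced by the average of $f$ over the roots $j\in J$ in the graph induced by $A'\cup\{2\}$. That graph is a copy of $G_n$, and $|J|/n\to1-\rho>0$. By Theorem 1 the average converges to $E_\mu f$ in $L_1$. Hence
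$$E[f_1(A)f_2(A')]\to(E_\mu f)^2 .$$

By dominated convergence, the right side of (A.4) with $f$ in place of the add-one cost converges to (2) with $f$ in place of $\Delta$. Each add-one cost in (A.4) has the law of $D_1$, and each graph in (2) has law $\mu$. The Cauchy–Schwarz inequality and Assumption D therefore make both replacement errors arbitrarily small. This proves $\sigma_n^2\to\sigma^2(\mu_2)$. Theorem 3 gives the normal limit.

It remains to bound $\sigma^2$. Let $\varphi(\rho)$ be the integrand in (2) with $\nu=\mu_2$. The Cauchy–Schwarz inequality gives $\varphi\le\operatorname{Var}_\mu(\Delta)$.

Given the primitives of $(A\cap A')\cup\{1\}$, the variables $f_1(A)$ and $f_1(A')$ are independent and identically distributed. Their covariance is therefore nonnegative. Passing to the limit and approximating $\Delta$ gives $\varphi\ge0$.

As $\rho\uparrow1$, the two samples agree on any fixed ball with probability tending to one. Approximating $\Delta$ once more, uniformly in $\rho$, gives $\varphi(\rho)\to\operatorname{Var}_\mu(\Delta)$. So $\int_0^1\varphi>0$ exactly when $\operatorname{Var}_\mu(\Delta)>0$. ∎

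**Proof of Theorem 5.** Clipping $\Delta$ at $\pm k$ verifies Assumption D. By Theorem 1 and uniform integrability, $\hat\mu_n\to\mu$ and $E_{\hat\mu_n}\Delta^2\to E_\mu\Delta^2$ in probability.

Let $h(G)$ be the mean of $\Delta^2$ after thinning $G$ with probability $1/2$. This function is continuous and $\mu_2$-integrable. There are laws $\nu_k\in\mathcal N$ with $\nu_k\to\mu_2$ and $E_{\nu_k}h\to E_{\mu_2}h$. To find them, take empirical laws of i.i.d. draws from $\mu_2$, and replace each draw by a sufficiently close finite graph with marks in the countable dense set. It follows that $\inf_{\mathcal N}q_n\to0$ in probability.

Every subsequence now has a further subsequence along which, almost surely,
$$T_{1/2}\hat\nu_n\to\mu,\qquad E_{T_{1/2}\hat\nu_n}\Delta^2\to E_\mu\Delta^2 .$$
Along it, Lemma 1 gives $\hat\nu_n\to\mu_2$, and $\Delta^2$ is uniformly integrable under $T_{1/2}\hat\nu_n$. So clipping $\Delta$ at a high level changes $\sigma^2(\hat\nu_n)$ by a uniformly small amount. For clipped $\Delta$, the functional (2) is weakly continuous in $\nu$. Thus $\sigma^2(\hat\nu_n)\to\sigma^2$. The last assertion follows from Theorem 4. ∎

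**Proof of Theorem 6.** Constants denoted by $K$ do not depend on $n$.

*Step 1: a tree bound.* Let $\mathcal T_{i,s}$ be the family of sets $W\ni i$ whose members are all within distance $s$ of $i$ in $G_n[W]$. For every $b\ge1$ and all positive integers $s,k$,
$$E\Big(\sum_{W\in\mathcal T_{i,s}}b^{|W|}\Big)^k\le K(b,s,k,\Lambda). \tag{A.5}$$
Integrating out leaves one at a time shows that a given labeled tree with $e$ links is contained in $G_n$ with probability at most $(\Lambda/n)^e$. Let $t_s$ be the sum of $b^{e+1}(\Lambda/n)^e$ over all labeled trees rooted at $i$ with depth at most $s$. Then $t_0=b$ and
$$t_s\le b(1+\Lambda t_{s-1}/n)^n\le be^{\Lambda t_{s-1}}.$$
Every $W\in\mathcal T_{i,s}$ is spanned by such a tree, which proves (A.5) for $k=1$. The family $\mathcal T_{i,s}$ is closed under unions, and at most $2^{k|W|}$ $k$-tuples have union $W$. So the general case follows with $(2b)^k$ in place of $b$. In particular $E|B_2(i)|$ is bounded, and Assumption A holds.

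*Step 2: a variance bound.* Call $\theta$ *admissible* if, for some fixed $b$ and $s$:

- $\theta(W)$ is a function of the primitives of $W$, and $\theta(\emptyset)=0$;
- $|\theta(W)|\le b^{|W|}$;
- $\theta(W)=0$ unless $G_n[W]$ is connected with diameter at most $s$.

Disjoint sets have independent primitives. So (A.5) gives, for admissible $\theta$,
$$E\sum_W|\theta(W)|\le Kn,\qquad\operatorname{Var}\sum_W\theta(W)\le2\sum_iE\Big(\sum_{W\ni i}|\theta(W)|\Big)^2\le Kn. \tag{A.6}$$

*Step 3: Möbius inversion.* Put $\phi(W)=\sum_{V\subseteq W}(-1)^{|W\setminus V|}S_n(V)$, so that $S_n(A)=\sum_{W\subseteq A}\phi(W)$. Then $|\phi(W)|\le(4a)^{|W|}$.

Suppose that some $j\in W$ is at distance more than $r$ from $i$ in $G_n[W]$. Then the contributions of $v(\cdot,i)$ to $\phi(W)$ cancel in pairs $V$, $V\cup\{j\}$. Hence $\phi$ is admissible with $s=2r$.

Inclusion and exclusion gives $D_U=\sum_{W\supseteq U}\phi(W)$. By (A.5), $D_i$ has bounded fourth moments, so Assumption B holds by Example 1. The same identity gives
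$$Q:=\sum_{U\ne\emptyset}(-1)^{|U|+1}D_U^2=\sum_{W\cap W'\ne\emptyset}\phi(W)\phi(W'),\qquad
\Pi:=\sum_iD_i=\sum_W|W|\phi(W).$$
Group the terms of $Q$ by $W\cup W'$. Both $Q$ and $\Pi$ are then sums of admissible functions. Since $\hat V_n=Q/n-\Pi^2/n^2$, (A.6) yields
$$E\big|\hat V_n-\big(EQ/n-(E\Pi)^2/n^2\big)\big|\le Kn^{-1/2}.$$

*Step 4: the mean.* Independence across disjoint sets and exchangeability give
$$\operatorname{Var}(S_n)=EQ-\sum_{l,l'}m_lm_{l'}\,\pi_{ll'},\qquad m_l=\sum_{|W|=l}E\phi(W).$$
Here $\pi_{ll'}$ is the probability that independent uniformly random subsets of $[n]$ with sizes $l$ and $l'$ intersect. The Bonferroni inequalities give $|\pi_{ll'}-ll'/n|\le l^2l'^2/n^2$. Also $\sum_ll^2|m_l|\le Kn$ by (A.6), and $\sum_llm_l=E\Pi$. Hence
$$|\operatorname{Var}(S_n)-EQ+(E\Pi)^2/n|\le K .$$
Together with Step 3 this proves the bound. Theorem 3 gives the last assertion. ∎

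### A.4 Proofs for Section 5

**Proof of Proposition 1.** Assumption A follows from uniform integrability of the degrees. Write $S_n=\sum_{k\ge0}\lambda^kS^{(k)}$, where $S^{(k)}=\sum_j(M^kz)_j$ is a continuous local statistic of radius $k$.

The random walks on the graph with and without agent $i$ can be coupled to agree until the former visits $i$. For $l\ge1$, reversibility gives
$$\sum_j(M^l)_{ji}=\deg_i\sum_{j:\deg_j>0}(M^l)_{ij}/\deg_j\le\deg_i .$$
Summing over starting points and over times $l\le k$, the add-one cost of $S^{(k)}$ is at most $2(k+1)(1+\deg_i)$ in absolute value.

Thus $D_i$ is within $\delta_k(1+\deg_i)$ of the add-one cost of the $k$th partial sum, where $\delta_k\to0$. That cost is continuous, local, and bounded by a constant multiple of $1+\deg_i$. Clipping it gives the required approximations. ∎

**Proof of Proposition 2.** Call the components created by deleting the root *pieces*. Let $f_k=0$ if all pieces have size at most $k$. Otherwise let $f_k$ be the minimum of $k$ and one plus the total size of the pieces of size at most $k$. This function depends only on the unmarked $(k+1)$-ball, so it is bounded, local and continuous.

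Always $0\le D_1\le N_n$. Suppose that $N_n\le k<S_n(\{2,\dots,n\})$. If agent 1 is adjacent to the largest component of the remaining graph, then $D_1=N_n=f_k$. Otherwise $D_1=0=f_k$. Since $S_n(\{2,\dots,n\})\ge S_n-N_n\to\infty$ in probability,
$$\limsup_nE(D_1-f_k(G_n,1))^2\le\limsup_nE[N_n^21\{N_n>k\}].$$
The right side tends to zero as $k\to\infty$. Finally, $f_k$ converges pointwise on $\mathcal G$ to the stated limit. ∎

**Proof of Proposition 3.** Assumption A holds because $E|B_2(i)|\le1+\Lambda+\Lambda^2$. Write $C_s(i)=C_s(i;[n])$. We first bound $E|C_s(i)|^3$.

Give uncontested links cost one and contested links cost zero. A tree of cheapest paths from $i$ spans $C_s(i)$. The subtree joining $i$ to three given members is built by adding three paths in turn, possibly of length zero. Each path starts on the part already built, uses new agents afterwards, ends at the next given member, and has at most $s$ uncontested links.

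Sum over the new agents and integrate out leaves. A path of length $l$ then contributes at most
$$p_l=\sum_{u\le\min(s,l)}\binom lu\Lambda^u\kappa^{l-u},$$
which decays exponentially in $l$. Therefore
$$E|C_s(i)|^3\le\sum_{l_1,l_2,l_3}(1+l_1)(1+l_1+l_2)\,p_{l_1}p_{l_2}p_{l_3}<\infty,$$
uniformly in $i$ and $n$.

Deleting $i$ changes $v_j$ only if $j\in C_r(i)$. So $|D_i|\le2|C_r(i)|$, and $D_i$ is determined by $C_{2r}(i)$ and its primitives. Explore $C_{2r}(i)$ along cheapest paths in order of cost. The first $R+1$ agents found lie in $B_R(i)$. Hence
$$f_i=D_i1\{|C_{2r}(i)|\le R\}$$
is $R$-local and bounded by $2R$. The third moment bound gives $E(D_i-f_i)^2\le K/R$. ∎

**Proof of Proposition 4.** (i) Let $G_n$ be a fixed star, let the $z_i$ be independent random signs, and put $S_n(A)=|\sum_{i\in A}z_i|$. The average degree is below two. Each $D_i$ is bounded by one and is 2-local, so Assumption B holds. But $n^{-1/2}S_n$ converges to the absolute value of a normal variable.

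(ii) In the Erdős–Rényi graph with link probability $\lambda/n$, the variance of the number of links is asymptotic to $\lambda n/2$. By Theorem 1, there is a deterministic sequence of graphs with the same local limit. It is of the form (1) with constant functions $F_{n,ij}$, and its variance is zero.

(iii) Each agent independently draws one of $\lceil n/\lambda\rceil$ groups uniformly, together with a continuously distributed priority. A group has room for one link. If the group has at least two members, the two with highest priority form that link with probability $q$.

Let $\pi(\lambda)=1-e^{-\lambda}(1+\lambda)$ and $\theta=q\pi(\lambda)/\lambda$. The local limit is a single link with probability $2\theta$ and an isolated node otherwise.

Take first $(\lambda,q)=(10,1)$. The indicators that a group has at least two members are negatively correlated, by negative association of multinomial counts (Joag-Dev and Proschan, 1983). So the variance of the number of links, divided by $n$, is asymptotically at most $\theta(1-\pi(10))<\theta/100$.

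Now take $q=1/2$. By continuity, some $\lambda\in(2,5)$ gives the same $\theta$. Conditioning on the groups shows that the variance divided by $n$ is asymptotically at least $\theta/2$. ∎
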